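# Dividing by confidence identifies the correct answer among those a Bayesian crowd votes for

Claude

*Autonomous unpublished manuscript*

**On a yes-or-no question, a mistaken majority can be corrected by choosing the answer whose support exceeds predictions¹. With three or more options, this ‘surprisingly popular’ principle can fail even for ideal respondents². Existing remedies either restrict the beliefs that respondents may hold¹ or require full probability distributions, together with predictions of other people's beliefs or signals¹⁻⁴. Here we show that a vote, a confidence and a vote prediction are enough, if confidence is used as a divisor. Each respondent backs her answer against each rival with the vote share she predicts for that rival, divided by her confidence. In an infinite crowd of Bayesian respondents with a common prior, conditionally independent and identically distributed signals, and no ties for first place, the correct answer defeats every rival that receives votes, provided it receives some itself. With three or more answers, we determine all continuous additive comparisons that never favour a rival over the correct answer. If they use these three inputs, they must weight every confidence below one half by its reciprocal. For 15 or more answers, we also determine the worst-case sample size needed for a small error probability, up to a constant factor. Our rule attains it with a quorum set from a lower bound on the correct answer's support.**

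Consider the three-option question in Table 1. The respondents' beliefs are those that Prelec, Seung and McCoy¹ give as a case outside their multiple-choice theorem. We make their three signals equally likely a priori and let the first answer be correct.

**Table 1 | A question on which five standard algorithms fail.** Answer 1 is correct. The analyst sees the last four columns.

| Posterior over answers | Vote | Share of crowd | Confidence | Predicted votes for 1, 2, 3 |
|---|---|---|---|---|
| 0.40, 0.30, 0.30 | 1 | 0.381 | 0.40 | 0.343, 0.315, 0.342 |
| 0.45, 0.55, 0 | 2 | 0.429 | 0.55 | 0.315, 0.456, 0.229 |
| 0.20, 0.30, 0.50 | 3 | 0.190 | 0.50 | 0.342, 0.229, 0.429 |

Answer 2 has the most votes, the most confident supporters and the largest confidence-weighted vote. It is also the most surprisingly popular (SP), exceeding predictions by 7 percentage points against 5 for answer 1. The prediction-normalized vote of ref. 1 selects it too.

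Ref. 1 treats confidences and predictions as competing inputs, and proves that votes and confidences cannot identify the truth. We ask what confidence contributes once predictions are available, and how it should then be weighted.

We propose the ‘inverse-confidence’ (IC) algorithm. To compare answers $k$ and $l$, add up the ratio

$$\frac{\text{predicted share of votes for } l}{\text{confidence}}$$

over the supporters of $k$. Do the same, with the roles exchanged, over the supporters of $l$. The larger total wins, and the algorithm selects the answer that wins all its comparisons. In Table 1 the totals per respondent are 0.300 to 0.245 for answer 1 against answer 2, and 0.326 to 0.130 against answer 3.

The reason is a symmetry. Before the actual world is drawn, two respondents are as likely to vote $(k,l)$ as $(l,k)$. Either camp's predictions could be used to estimate this common probability, if we could sample the camp according to the prior. The actual world instead supplies each type of respondent in proportion to her prior frequency times the probability she assigns to the truth. For someone who votes correctly, that probability is her confidence, so division removes the distortion. For someone who votes incorrectly, confidence is larger than that probability, so division overcorrects. The incorrect camp therefore has the smaller total (Theorem 1 in Supplementary Information). The argument places no restriction on the numbers of answers and signals, and needs no rank condition.

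Might some more familiar weighting also work? Let each respondent contribute an arbitrary continuous function of her vote, her prediction and even her entire posterior. Require only that the average contribution never favour the wrong member of a pair containing the correct answer. Theorem 2 lists all such functions when there are at least three answers. Supporters of other answers must be ignored. If the posterior enters only through confidence, then every contribution at a confidence below one half must be the IC ratio, up to a common scale. It also follows that no continuous rule can always find the truth by adding up one score per answer, as plurality, confidence weighting and the SP margin do. Within this additive class, Condorcet's pairwise form is necessary.

How large must the crowd be? Suppose there are $m$ answers, the correct one attracts a share of at least $\alpha$, and everyone considers her second choice at most $1-\gamma$ times as likely as her first. With a quorum of $\alpha/2$, the IC algorithm errs with probability at most $\delta$ once there are $16m\ln(m/\delta)/(\alpha\gamma)^2$ respondents (Theorem 3). For $m\ge15$, $\alpha<1/2$, $\gamma\le1/4$ and $\delta\le1/m$, no algorithm with the same inputs, additive or not, improves on this by more than a constant factor (Theorem 4). The factor $m$ is needed even when only three answers ever receive votes.

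The closest guarantees use richer reports. Chen, Mueller-Frank and Pai² elicit full posteriors and predictions of the average posterior, and assume that the posteriors have full rank. Libgober³ and Prelec and McCoy⁴ recover the underlying model from posteriors and predicted distributions of belief types or signals, a route outlined in ref. 1. McCoy and Prelec⁵ include confidences in a fitted statistical model. The closest algorithm is that of Kong and colleagues⁶. They rank answers by the asymmetry of a matrix recording who predicts whom, on the hypothesis that less sophisticated people cannot anticipate more sophisticated ones. Theorem 1 derives an asymmetry of this kind from Bayes' rule, after division by confidence. Hosseini and colleagues⁷ apply SP pairwise for a different purpose, the recovery of rankings.

These results are theoretical, and we have not tested the algorithm on human data. Very low reported confidences receive large weights, so calibration will matter in practice. The algorithm also cannot select an answer that nobody votes for, although richer reports sometimes can.

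---

# Supplementary Information

## 1 Theory

We use the possible world model of ref. 1. We first prove that the IC algorithm is correct for an infinite sample, and then characterize all valid additive comparisons. Next we give upper and lower bounds for finite samples. The last subsection considers departures from the model.

### 1.1 Model

There are $m\ge2$ answers, or worlds, $a_1,\dots,a_m$, and a finite number $n$ of signals. Respondents know the joint distribution $p(s,a_i)$, whose marginals $p(s)$ and $p(a_i)$ are positive. The analyst does not know it. Given the actual world, respondents' signals are independent and identically distributed.

A respondent with signal $s$ has posterior $q_i(s)=p(a_i\mid s)$. Her vote $V(s)$ is an index maximizing $q_i(s)$, and her confidence is $c(s)=\max_i q_i(s)$. The function $V$ is part of the model. A model is *strict* if the maximizing index is unique for every signal.

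The vote share of $a_v$ in world $a_i$, and a respondent's prediction of the share of $a_v$, are

$$M_i(v)=\sum_{s:V(s)=v}p(s\mid a_i),\qquad \pi_v(s)=\sum_i q_i(s)M_i(v).$$

We abbreviate the second formula as $\pi=qM$. Write $\Delta$ for the probability simplex in $\mathbb R^m$, $e_v$ for its vertices, and $E_i$ for expectation in world $a_i$. Bayes' rule gives, for any function $\varphi$ of the signal,

$$p(a_i)\,E_i\varphi=\sum_s p(s)\,q_i(s)\,\varphi(s).\tag{1}$$

The following Lemma is the form, for votes, of the symmetry between two respondents used in refs 1 and 8.

**Lemma.** *The quantity $G(k,l)=\sum_{s:V(s)=k}p(s)\pi_l(s)$ is symmetric in $k$ and $l$. Equivalently, the function*

$$h_{kl}=\mathbf 1\{V=k\}\,\pi_l-\mathbf 1\{V=l\}\,\pi_k$$

*satisfies $\sum_s p(s)h_{kl}(s)=0$.*

*Proof.* Substituting the definition of $\pi_l$ gives $G(k,l)=\sum_i p(a_i)M_i(k)M_i(l)$. ∎

### 1.2 The case of arbitrary m and n

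Let $W(k,l)$ be the crowd average of

$$\mathbf 1\{V=k\}\,\frac{\pi_l}{c}.$$

We say that $a_k$ *beats* $a_l$ if $W(k,l)>W(l,k)$. Among the answers with positive vote share, the IC algorithm selects the one that beats all the others. There is at most one such answer, and we count its absence as an error. In an infinite crowd, averages equal expectations in the actual world.

Reweighting by a reciprocal posterior appears in the proof of Theorem 1 of ref. 1, where it produces a prior compatible with any chosen answer. Here it is combined with the Lemma to exclude the wrong answers.

**Theorem 1.** *Suppose that the crowd is infinite, $a_k$ is correct and $l\ne k$. Let $\gamma\in[0,1]$ be such that $q_k(s)\le(1-\gamma)c(s)$ whenever $V(s)=l$. Then*

$$W(k,l)\ge M_k(k)M_k(l),\qquad W(l,k)\le(1-\gamma)\,W(k,l).\tag{2}$$

*In particular, in every strict model the IC algorithm selects the correct answer whenever that answer has positive vote share.*

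*Proof.* Supporters of $a_k$ have $c=q_k$, so (1) gives

$$p(a_k)W(k,l)=\sum_{s:V(s)=k}p(s)\pi_l(s)=G(k,l)\ge p(a_k)M_k(k)M_k(l).$$

For supporters of $a_l$, it gives

$$p(a_k)W(l,k)=\sum_{s:V(s)=l}p(s)\pi_k(s)\frac{q_k(s)}{c(s)}\le(1-\gamma)G(l,k).$$

The Lemma now yields (2). In a strict model we can take $\gamma>0$, because there are finitely many signals. If both answers receive votes, then

$$W(k,l)-W(l,k)\ge\gamma M_k(k)M_k(l)>0.\qquad∎$$

No algorithm has this guarantee with the proviso about votes simply deleted. Take a strict model, add a world $a'$ with $p(s,a')=p(s,a_k)/2$, and renormalize. The new model is strict, nobody votes for $a'$, and the worlds $a'$ and $a_k$ generate identical data.

### 1.3 All additive comparisons in the case m ≥ 3

We now allow respondents to disclose their entire posterior. A *full report* is a triple $(v,q,\pi)$ with $q,\pi\in\Delta$ and $q_v=\max_i q_i$. A *comparison* is a real function $f$ of full reports that is continuous in $(q,\pi)$ for each $v$. Its domain is compact, so it is bounded.

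Call a model *regular* if it is strict, all $p(s,a_i)$ are positive, and every answer is the vote of some signal. A comparison is *valid for $a_1$ against $a_2$* if

$$E_1f\ge0\ge E_2f\tag{3}$$

in every regular model. Thus validity is demanded only where Theorem 1 applies. Write $h=h_{12}$, regarded as a function of the report.

**Theorem 2.** *Let $m\ge3$. A comparison $f$ is valid for $a_1$ against $a_2$ if and only if there is a constant $\lambda\ge0$ such that, at every full report,*

$$q_2\,f\le\lambda h\le q_1\,f.\tag{4}$$

*Proof.* If (4) holds, multiply it by $p(s)$ and sum over signals. Equation (1) and the Lemma give (3). We prove the converse in five steps.

*Step 1. Validity extends to all models.* Given any model, add $\eta>0$ to every $p(s,a_i)$ and a further $\eta$ to $p(s,a_{V(s)})$. Add $m$ new signals, the $j$th having mass $2\eta$ in world $a_j$ and $\eta$ in each other world. After normalization this model is regular. As $\eta\to0$, the old signals' probabilities and reports converge to their original values, and the new signals' probabilities vanish. Since $f$ is bounded and continuous, (3) holds in the original model, however it breaks ties.

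Call a model a *twin model* if $p(s,a_1)=p(s,a_2)$ for all $s$. In such a model $E_1f=E_2f$, so both are zero. With $F_v(q,\pi)=q_1f(v,q,\pi)$, equation (1) becomes

$$\sum_s p(s)\,F_{V(s)}\big(q(s),\pi(s)\big)=0.\tag{5}$$

*Step 2. Splitting a signal shows that $F_v$ is affine on certain slices.* Put

$$H=\Big\{q:\ q_1=q_2,\ \sum_i q_i=1\Big\},\qquad R_v=\{q\in H\cap\Delta:\ q_v=\max_i q_i\}.$$

The affine space $H$ has dimension $m-2\ge1$. Each $R_v$ is convex, contains the uniform distribution, and has nonempty interior $R_v^\circ$ in $H$.

Consider twin models with $m$ signals, where signal $v$ votes $v$ and has posterior in $R_v^\circ$. Their joint distributions form a convex set. Let $\mathcal M$ be the set of arrays $M=(M_1,\dots,M_m)$ that they generate. These arrays have positive entries, and $\mathcal M$ has three further properties.

- It is connected, being a continuous image of a convex set.
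- It is open among arrays with $M_1=M_2$ and $\sum_vM_i(v)=1$. Indeed, we can perturb $M$ while holding the prior over worlds fixed.
- For each positive $\pi\in\Delta$, its closure contains $(\pi,\dots,\pi)$. To see this, give signal $v$ probability $\pi_v$ and let all posteriors tend to uniform.

Fix $v$ and $M\in\mathcal M$, and define $\Phi(q)=F_v(q,qM)$ on $R_v$. Let $q^\circ\in R_v^\circ$ be the posterior of signal $v$ in a model generating $M$. Split this signal into finitely many signals that all vote $v$, with posteriors $q^j\in R_v$ and relative weights $t_j$ satisfying $\sum_jt_jq^j=q^\circ$. The result is a twin model with the same $M$. Comparing (5) before and after the split gives

$$\sum_jt_j\Phi(q^j)=\Phi(q^\circ).$$

Now let $x=ty+(1-t)z$, with $y,z\in R_v$ and $0\le t\le1$. As $q^\circ$ is interior, $q^\circ=\varepsilon x+(1-\varepsilon)x'$ for some $x'\in R_v$ and $\varepsilon>0$. Comparing the split into $x,x'$ with the split into $y,z,x'$ gives $\Phi(x)=t\Phi(y)+(1-t)\Phi(z)$. Thus $\Phi$ is affine.

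*Step 3. $F_v$ is affine on all of $R_v\times\Delta$.* The set

$$\Omega=\{(q,qM):\ q\in R_v^\circ,\ M\in\mathcal M\}$$

is connected and dense in $R_v\times\Delta$, by the properties of $\mathcal M$. Fix a point $(q,\pi)=(q,qM)$ in it, and a nonzero direction $d$ parallel to $H$.

Take any point $(q',\pi')\in H\times\Delta$ near $(q,\pi)$, and any direction $(d',w')$ parallel to $H\times\Delta$ and near $(d,dM)$. The vectors $q'$ and $d'$ are linearly independent, since $d'\neq0$ and their coordinates sum to 1 and 0 respectively. Choose $x,y$ in their span with

$$q'\cdot x=d'\cdot y=1,\qquad q'\cdot y=d'\cdot x=0,$$

and set

$$M'_i=M_i+x_i(\pi'-q'M)+y_i(w'-d'M).$$

Then $M'_1=M'_2$, each $M_i'$ sums to 1, and $M'$ is close to $M$. Hence $M'\in\mathcal M$. Moreover, $q'M'=\pi'$ and $d'M'=w'$. This shows that $\Omega$ is open. By Step 2, it also shows that $F_v$ is affine along the line through $(q',\pi')$ in direction $(d',w')$, as long as the first component remains in $R_v$.

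These directions form an open set, so we can choose a basis among them. In the resulting coordinates, $F_v$ is affine in each variable separately on a small box around $(q,\pi)$. It is therefore a polynomial there. At each point of the box, its Hessian quadratic form vanishes on an open set of directions, and so is zero.

Thus $F_v$ is locally affine on the connected open set $\Omega$, and agrees there with a single affine function. Density and continuity extend the agreement to $R_v\times\Delta$.

*Step 4. Finding the coefficients.* On $R_v\times\Delta$, write $F_v(q,\pi)=A_v\cdot\pi+B_v(q)$ with $B_v$ affine. Since $\pi$ sums to 1, we may arrange that $A_v(v)=0$.

A model with a single signal, with posterior $q\in R_v^\circ$ and vote $v$, has prediction $e_v$. Equation (5) gives $B_v(q)=0$, so $B_v$ vanishes on $R_v$.

For $v\ge3$, the point $q=e_v$ lies in $R_v$ and has $q_1=0$. Hence $A_v\cdot\pi=F_v(e_v,\pi)=0$ for all $\pi$, and $A_v=0$.

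For positive $\pi\in\Delta$, let $U(\pi)$ be the model in which signal $v$ has probability $\pi_v$, uniform posterior and vote $v$. All its predictions equal $\pi$, so (5) gives

$$\sum_{v,w}\pi_v\pi_wA_v(w)=0.$$

As $\pi$ is arbitrary, $A_v(w)=-A_w(v)$. Consequently $A_1=\lambda e_2$ and $A_2=-\lambda e_1$ for some real $\lambda$. We have proved that

$$q_1f=q_2f=\lambda h\quad\text{at every full report with }q_1=q_2.\tag{6}$$

*Step 5. The remaining reports.* Take any full report $(v,q,\pi)$ with $\pi$ positive. Scale the probabilities in $U(\pi)$ by $1-\varepsilon$, and add a signal with probability $\varepsilon$, posterior $q$ and vote $v$. Its prediction $\pi^\varepsilon$ tends to $\pi$ as $\varepsilon\to0$. All other signals still have uniform posteriors. By (1), the Lemma and (6), for $i=1,2$,

$$p(a_i)E_if=\sum_sp(s)\,(q_if-\lambda h)(s)=\varepsilon\,(q_if-\lambda h)(v,q,\pi^\varepsilon).$$

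Apply (3), divide by $\varepsilon$ and let $\varepsilon\to0$. This proves (4) for positive $\pi$, and continuity covers the rest. Finally, the left inequality of (4) at the report $(1,e_1,e_2)$ gives $\lambda\ge0$. ∎

Where $\lambda h=0$ and $q_1,q_2>0$, condition (4) forces $f=0$. By continuity, a valid comparison vanishes for all supporters of third answers, and vanishes identically if $\lambda=0$.

**Corollary 1.** *Let $m\ge3$, and let $f$ be a nonzero valid comparison that depends on the posterior only through the confidence $c$. Then, for some $\lambda>0$,*

$$f(1,c,\pi)=\lambda\frac{\pi_2}{c}\quad\Big(\frac1m\le c\le\frac12\Big),\qquad \lambda\frac{\pi_2}{c}\le f(1,c,\pi)\le\lambda\frac{\pi_2}{1-c}\quad\Big(\frac12<c<1\Big).$$

*The same holds for $-f(2,c,\pi)$, with $\pi_1$ in place of $\pi_2$.*

*Proof.* Apply (4) with $q_1=c$ and $q_2=\min(c,1-c)$, dividing the remaining probability equally among the other answers. For supporters of $a_2$, exchange $q_1$ and $q_2$. ∎

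The IC weight $1/c$ is thus the smallest admissible weight at a given scale. Another admissible weight is $1/\min(c,\tfrac12)$. When $m=2$ this weight is constant and $h_{12}=\mathbf 1\{V=1\}-\pi_1$, so it reproduces the SP algorithm exactly.

**Corollary 2.** *Let $m\ge3$, and let $g_1,\dots,g_m$ be continuous functions of the full report. Suppose that $E_kg_k\ge E_kg_l$ for all $k,l$ in every regular model. Then $g_1=\dots=g_m$. Hence no continuous additive score always places the correct answer strictly first.*

*Proof.* Each $g_k-g_l$ is valid for $a_k$ against $a_l$, with some constant $\lambda_{kl}$. Take distinct $k,l,j$. On reports with vote $k$ we have $g_l-g_j=0$, so $g_k-g_l=g_k-g_j$. At the uniform posterior, (4) turns this into $\lambda_{kl}\pi_l=\lambda_{kj}\pi_j$ for all $\pi$. Both constants must be zero, and therefore $g_k=g_l$. ∎

### 1.4 Finite samples

A *problem* is a model together with an actual world. For $0<\alpha,\gamma<1$, let $\mathcal C(m,\alpha,\gamma)$ be the class of problems with $m$ answers such that:

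- the correct answer has vote share at least $\alpha$ in the actual world;
- $q_j(s)\le(1-\gamma)c(s)$ for every signal $s$ and every $j\ne V(s)$.

Given $N$ respondents, the IC algorithm *with quorum $\alpha/2$* discards the answers with fewer than $\alpha N/2$ votes. It selects the remaining answer that beats all other remaining answers in the sample.

**Theorem 3.** *Consider a problem in $\mathcal C(m,\alpha,\gamma)$ in which all confidences are at least $\kappa>0$. The IC algorithm with quorum $\alpha/2$ errs with probability at most*

$$m\exp\!\big(-\kappa\alpha^2\gamma^2N/16\big).$$

*One may always take $\kappa=1/m$.*

*Proof.* Let $a_k$ be correct. By the multiplicative Chernoff bounds, it misses the quorum with probability at most $e^{-\alpha N/8}$. A rival with $M_k(l)\le\alpha/4$ reaches the quorum with probability at most $e^{-\alpha N/12}$.

For a rival with $M_k(l)>\alpha/4$, put

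$$X=\kappa\,\mathbf 1\{V=k\}\frac{\pi_l}{c},\qquad Y=\kappa\,\mathbf 1\{V=l\}\frac{\pi_k}{c},\qquad\sigma=\sqrt{1-\gamma}.$$

Then $X,Y\in[0,1]$ and $XY=0$. By (2), $E_kX\ge\kappa\alpha^2/4$ and $E_kY\le\sigma^2E_kX$. Convexity gives

$$\sigma^{X-Y}\le1-(1-\sigma)X+(\sigma^{-1}-1)Y.$$

Taking expectations and using $1-\sigma\ge\gamma/2$,

$$E_k\sigma^{X-Y}\le1-(1-\sigma)^2E_kX\le\exp(-\kappa\alpha^2\gamma^2/16).$$

By independence and Markov's inequality, the sample sum of $X-Y$ is nonpositive with probability at most $\exp(-\kappa\alpha^2\gamma^2N/16)$.

There is one bad event for each answer, and each has at most this probability. If none occurs, $a_k$ is selected. ∎

The lower bound uses two problems that produce exactly the same five reports, at slightly different frequencies. The difference lies mainly in the number of rare respondents with very low confidence.

**Theorem 4.** *Let $m\ge15$, $0<\alpha<1/2$ and $0<\gamma\le1/4$. Every algorithm, possibly randomized, that sees only the votes, confidences and vote predictions of $N$ respondents errs with probability at least*

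$$\tfrac14\exp\!\big(-240\,\alpha^2\gamma^2N/m\big)$$

*on some problem in $\mathcal C(m,\alpha,\gamma)$. The problem can be chosen so that only $a_1,a_2,a_3$ ever receive votes.*

*Proof.* Put $L=\lfloor m/3\rfloor-1$, so that $L\ge4$ and $L\ge m/5$. Divide $a_4,\dots,a_m$ into three blocks $D_0,D_1,D_2$, each containing at least $L$ answers. Set

$$\kappa=1/L,\quad\rho=1-\gamma,\quad\theta=\gamma(1-2\alpha),\quad b_1=4\kappa\alpha^2,\quad b_2=(1-2\gamma)b_1.$$

Then $b_1/2\le b_2<b_1\le\alpha/2$.

We specify the joint distribution up to normalization. The first four signals have the following weights and posteriors. The probability given to a block is spread evenly within it, and $a_3$ receives none.

| Signal | Weight | $a_1$ | $a_2$ | $D_0$ | $D_1$ | $D_2$ |
|---|---|---|---|---|---|---|
| $s_1$ | $2(\alpha-b_1)$ | $1/2$ | $0$ | $0$ | $1/2$ | $0$ |
| $s_2$ | $2(\alpha-b_2)/\rho$ | $\rho/2$ | $1/2$ | $\gamma\alpha$ | $0$ | $\theta/2$ |
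| $t_1$ | $b_1/\kappa$ | $\kappa$ | $0$ | $1/2$ | $1/2-\kappa$ | $0$ |
| $t_2$ | $b_2/(\rho\kappa)$ | $\rho\kappa$ | $\kappa$ | $1/2+2\gamma\kappa\alpha$ | $0$ | $1/2-\kappa(2-\theta)$ |

A fifth signal $s_0$ has joint mass $1-2\alpha$ with $a_1$ and $2$ with $a_3$. A sixth signal $z$ has joint mass $\theta\alpha/(\rho(1-\theta))$ with $a_2$ and $2$ with $a_3$. Their other masses are zero.

Every block entry in the table lies in $[0,\rho]$, so each answer in a block has posterior at most $\rho\kappa$. The smaller masses of $s_0$ and $z$ are below $1<2\rho$. Thus $s_i$ and $t_i$ vote for $a_i$ when $i=1,2$, the signals $s_0$ and $z$ vote for $a_3$, and the condition involving $\gamma$ holds.

In world $a_1$, the signals $s_1,s_2,t_1,t_2,s_0$ have probabilities

$$\mu=(\alpha-b_1,\ \alpha-b_2,\ b_1,\ b_2,\ 1-2\alpha),$$

and $z$ does not occur. With $a_1$ correct, the problem therefore belongs to $\mathcal C(m,\alpha,\gamma)$.

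In block $D_0$, the mass voting for $a_1$ is $b_1/(2\kappa)=2\alpha^2$. The mass voting for $a_2$ is

$$\frac{2\gamma\alpha^2}{\rho}+\frac{b_2}{2\rho\kappa}=2\alpha^2.$$

Summing the other columns in the same way gives these vote shares for $(a_1,a_2,a_3)$:

| World | $a_1$ | $a_2$ | $a_3$ | in $D_0$ | in $D_1$ | in $D_2$ |
|---|---|---|---|---|---|---|
| Shares | $(\alpha,\alpha,1-2\alpha)$ | $(0,1-\theta,\theta)$ | $(0,0,1)$ | $(\frac12,\frac12,0)$ | $(1,0,0)$ | $(0,1,0)$ |

The predictions consequently satisfy

$$\pi_2(s_1)=\pi_1(s_2)=\alpha/2,\qquad \pi_3(s_1)=\pi_3(s_2)=(1-2\alpha)/2,$$

$$\pi_2(t_1)=\pi_1(t_2)=\kappa\alpha+\tfrac14,\qquad \pi_3(t_1)=\pi_3(t_2)=\kappa(1-2\alpha),$$

and $\pi_1(s_0)=\pi_2(s_0)$. Also $c(s_1)=c(s_2)$ and $c(t_1)=c(t_2)$. Exchanging the labels 1 and 2 therefore exchanges the reports of $s_1$ and $s_2$, exchanges those of $t_1$ and $t_2$, and fixes that of $s_0$.

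The relabelled problem is in the same class and has correct answer $a_2$. It produces the same five reports, with probabilities

$$\mu'=(\alpha-b_2,\ \alpha-b_1,\ b_2,\ b_1,\ 1-2\alpha).$$

Using $\ln x\le x-1$, the Kullback–Leibler divergence satisfies

$$\begin{aligned}
\mathrm{KL}(\mu\|\mu')&=(b_1-b_2)\Big(\ln\frac{b_1}{b_2}+\ln\frac{\alpha-b_2}{\alpha-b_1}\Big)\\
&\le(b_1-b_2)^2\Big(\frac1{b_2}+\frac1{\alpha-b_1}\Big)\\
&\le12\gamma^2b_1\le\frac{240\,\alpha^2\gamma^2}{m}.
\end{aligned}$$

The Bretagnolle–Huber inequality⁹ states that the two error probabilities of any test between distributions $P$ and $Q$ sum to at least $\frac12e^{-\mathrm{KL}(P\|Q)}$. Applying it to $N$ independent draws from $\mu$ or $\mu'$ completes the proof. ∎

In the range of Theorem 4, and for $\delta\le1/m$, the smallest sample that guarantees error at most $\delta$ throughout $\mathcal C(m,\alpha,\gamma)$ is therefore

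$$N=\Theta\!\left(\frac{m\,\ln(1/\delta)}{\alpha^2\gamma^2}\right).$$

The implied constants are absolute. In particular, they do not depend on the prior or on the number of signals.

### 1.5 Departures from the model

Three extensions follow from the fact that each IC total is a sum over respondents.

*Reporting errors.* Prediction errors with mean zero, given the signal and the world, leave the infinite-crowd totals unchanged. Some systematic error is also tolerated. Suppose that every reported ratio $\pi_l/c$ lies between $A$ and $B$ times its ideal value, where $0<A\le B$. By (2), the infinite-crowd verdict on $\mathcal C(m,\alpha,\gamma)$ is unchanged if $A/B>1-\gamma$.

*Different priors.* Suppose that the crowd consists of several infinite groups, each with its own strict model and each predicting its own members' votes. By Theorem 1, every group contributes a nonnegative margin for the correct answer against any rival. The pooled margin is positive if both answers receive votes in at least one group. The analyst need not know who belongs to which group.

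*Dependent signals.* Let $N\ge2$ respondents share an arbitrary prior over the world and all their signals, and let each predict the vote shares among the other $N-1$. Indexing respondents by $r$,

$$\sum_rE\big[\mathbf 1\{V^r=k\}\,\pi_l^r\big]=\frac1{N-1}\sum_{r\ne r'}\Pr(V^r=k,\ V^{r'}=l).$$

This is still symmetric in $k$ and $l$, and (1) holds for each respondent. The argument of Theorem 1 then shows that, given that $a_k$ is correct, its expected margin against each rival is nonnegative. This last conclusion concerns expectations only, since strongly dependent signals can prevent the sample margin from concentrating.
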